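# Globally Optimal Mean-Field Variational Inference via the Primal–Dual Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which stationary points of the evidence lower bound the primal–dual algorithms PD-VI and P²D-VI of Lyu et al. (2026) can converge to. For Gaussian mixtures, the answer depends sharply on the constant step size. In the symmetric two-component model, for every data set, all nonzero fixed points are global optima once the normalized step size exceeds the second eigenvalue of the data's cosine matrix. For Gaussian data in any dimension, down to the sharp information-theoretic threshold, there is a window of step sizes in which the only fixed points are the two global optima, and these recover every label. In a high-dimensional regime where almost every labeling is a strict local optimum, single-sample PD-VI converges to a global optimum almost surely from every initialization. It needs $O(n\log n)$ iterations from a weakly correlated start, and $e^{o(n)}$ suffice from an arbitrary one. Spurious fixed points also disappear for any number of well-separated components.

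## 1. Introduction

Mean-field variational inference (MFVI) approximates a posterior by maximizing the evidence lower bound (ELBO) over product distributions. In mixture models the ELBO is nonconcave, so the quality of the approximation depends on which stationary point the optimizer returns.

Lyu et al. (2026) proposed PD-VI, a mini-batch augmented Lagrangian method for MFVI, and its preconditioned variant P²D-VI. Their nonconvex theory guarantees stationarity for small step sizes. Their experiments on Gaussian mixtures report better solutions than the baselines, as well as faster convergence. This suggests a question: *can these algorithms stop at every stationary point, or does the step size select among them?*

Two difficulties arise. The first is the *landscape*. In high dimension each sample pulls the fitted mean toward itself strongly enough to confirm its own label, and the ELBO has at least $(1-o(1))2^n$ strict local optima. Each is a fixed point of coordinate ascent and gradient ascent. We show that the dual variable of a sample subtracts $\beta$ times this self-influence, where $\beta$ is a normalized step size. At $\beta=1$ this is a leave-one-out correction. Slightly beyond it, being a fixed point certifies global optimality.

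The second difficulty is the *dynamics*. At such step sizes the algorithm accepts moves that worsen the ELBO, so it might wander forever. We rule this out using an exact representation of the iterates.

Our contributions are as follows.

- We characterize the fixed points of P²D-VI in the symmetric two-component model, and give a tight spectral condition, valid for all data, that makes them globally optimal.
- We show that this condition can be met down to the sharp threshold for exact recovery. In high dimension, the number of fixed points falls from exponentially many, to two, to zero as $\beta$ crosses $1+o(1)$.
- We prove convergence from every initialization down to the same threshold, for $n\log n\ll d\le n^2$.
- We exclude spurious fixed points for the $K$-component ELBO of Lyu et al. under large separation.

**Table 1.** Guarantees for two Gaussian clusters with unit noise and squared half-separation $s$, for $n\log n\ll d\le n^2$. The sharp threshold is $s\sim\sqrt{2d\log n/n}$.

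| Method | Signal required | Initialization | Guarantee |
|---|---|---|---|
| Hollowed Lloyd (Ndaoud, 2022) | sharp threshold | spectral | true labels |
| Hartigan (Lederman et al., 2026) | $s\gtrsim\sqrt{nd}$ | any | true labels |
| PD-VI (this paper, $s\ll d/n$) | sharp threshold | any | true labels and global optimum |

## 2. Related Works

**Local optima in mixtures.** Randomly initialized EM succeeds in the symmetric two-component model when $n$ exceeds $d$ by logarithmic factors (Wu & Zhou, 2021). With three or more components, bad optima persist under large separation (Jin et al., 2016).

The closest work is Lederman et al. (2026), whose model has two free means. They show that in high dimension essentially every partition is fixed by Lloyd's algorithm, and our count of local optima adapts their self-influence argument. They also show that Hartigan's algorithm has no incorrect fixed points when, in our normalization, $s\gtrsim\sqrt{nd}$. Our requirement on $s$ is smaller by a factor of order $n/\sqrt{\log n}$. Balanov et al. (2026) introduce a soft version, Hartigan-EM, whose stopping rule corresponds to our case $\beta=1$.

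**Exact recovery.** Ndaoud (2022) found the sharp threshold and attained it by deleting the diagonal of the Gram matrix and starting from a spectral estimate. Semidefinite programming attains the corresponding $K$-cluster threshold (Chen & Yang, 2021), and rank-two relaxations have benign landscapes in related synchronization models (McRae, 2025). Our setting keeps the ELBO and all its local optima. The last step of our global optimality proof is the standard dual certificate of this literature (Bandeira, 2018).

**Primal–dual algorithms.** After the local variables are eliminated, PD-VI is FedDyn (Acar et al., 2021), and with single samples it is Point-SAGA (Defazio, 2016). It is known that larger proximal steps leave fewer fixed points (Beck & Eldar, 2013; Themelis & Patrinos, 2020). It is also known that a margin requirement can eliminate the metastable states of a spin system (Treves & Amit, 1988). We are not aware of an earlier result deriving global optimality of the ELBO from either effect.

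## 3. Methods

### 3.1 Notations

The matrix $X$ has nonzero rows $x_1,\dots,x_n\in\mathbb R^d$. We write $G=XX^\top$, $H$ for $G$ with its diagonal set to zero, and $\Gamma_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$ for the cosine matrix. The $k$-th largest eigenvalue is $\nu_k(\cdot)$. A bar denotes an average over all $n$ samples. Norms are Euclidean or operator norms, and "w.h.p." means with probability $1-o(1)$. The constants $c,C>0$ may change from line to line.

### 3.2 Preliminary

Consider the model $x_i\sim\mathcal N(z_i\theta,I)$ with uniform signs $z_i$ and prior $\theta\sim\mathcal N(0,I/\tau)$. The variational parameters are $u_i=\mathbb E_qz_i\in[-1,1]$ and $\lambda=\mathbb E_q\theta$. The variance of $q(\theta)$ decouples from them and is omitted. Put $N=n+\tau$ and $a=N/n$. Up to a constant, the negative ELBO per sample is $f=\frac1n\sum_if_i$, where

$$f_i(u_i,\lambda)=\psi(u_i)-u_i\langle x_i,\lambda\rangle+\tfrac a2\|\lambda\|^2,\qquad \psi(v)=\tfrac{1+v}2\log\tfrac{1+v}2+\tfrac{1-v}2\log\tfrac{1-v}2 .$$

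Its stationary points are the solutions of

$$\lambda=X^\top u/N,\qquad u=\tanh(Gu/N).\tag{1}$$

We write $\omega(v)=\operatorname{artanh}(v)/v$, with $\omega(0)=1$.

### 3.3 Algorithms

P²D-VI uses a positive diagonal matrix $D$, and PD-VI is the case $D=I/\eta$. For each $i$ in a sampled batch $S$, it sets

$$(u_i,\lambda_i)\leftarrow\operatorname*{argmin}_{v,\lambda}\ f_i(v,\lambda)+\langle\mu_i,\lambda-\lambda_0\rangle+\tfrac12(\lambda-\lambda_0)^\top D(\lambda-\lambda_0)\tag{2}$$

and $\mu_i\leftarrow\mu_i+D(\lambda_i-\lambda_0)$. It then sets $\lambda_0\leftarrow\frac1{|S|}\sum_{i\in S}\lambda_i+D^{-1}\bar\mu$.

As in the analysis of Lyu et al., (2) is solved exactly. Here it reduces to a scalar problem, and ties may be broken arbitrarily.

A *fixed point* is a triple $(u,\lambda_0,\mu)$ with $\bar\mu=0$ such that $(u_i,\lambda_0)$ solves (2) for every $i$. If the iterates converge and every index is drawn infinitely often, then the dual increments vanish and the limit is a fixed point. Define

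$$\alpha_i=x_i^\top(aI+D)^{-1}x_i .$$

For PD-VI, $\alpha_i=\beta G_{ii}/N$, where $\beta=N\eta/(1+a\eta)\in(0,n)$ is the *normalized step size*.

**Lemma 3.1.** *A pair $(u,\lambda)$ belongs to a fixed point if and only if it solves (1) and $\omega(u_i)\ge\alpha_i$ for all $i$.*

The duals are then $\mu_i=u_ix_i-a\lambda$, so we identify a fixed point with $u$. In particular, $u=0$ is fixed exactly when all $\alpha_i\le1$.

## 4. Theoretical Analysis

We first list the assumptions. Our first theorem needs none of them.

**Assumption 4.1 (Recoverable mixture).** The $x_i\sim\mathcal N(z_i\theta,I)$ are independent, with $z\in\{\pm1\}^n$ and $n\to\infty$. With $s=\|\theta\|^2$ and a fixed $\varepsilon>0$,

$$r^2:=\frac{s^2}{s+d/n}\ge(2+\varepsilon)\log n,\qquad 0<\tau\le n+d/s .$$

The range of $\tau$ includes every fixed prior and the matched prior $\tau=d/s$. The constant $2$ is optimal: if $r^2\le(2-\varepsilon)\log n$, no estimator recovers $\pm z$ w.h.p. uniformly in $(\theta,z)$ (Ndaoud, 2022, Theorem 8).

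**Assumption 4.2 (High dimension).** $s=o(d/n)$.

This holds near the threshold whenever $d\gg n\log n$.

**Assumption 4.3 (Separated groups).** $K\ge2$, $d$ and $B$ are fixed, and $\Delta\to\infty$. The data satisfy $\|x_i\|\le B\Delta$ and form $K$ nonempty groups of diameter $o(\Delta)$ at mutual distance at least $\Delta$. Also $\log n=o(\Delta^2)$ and $(B\Delta)^{-2}\le\tau=o(n_{\min})$, where $n_{\min}$ is the smallest group size.

**Theorem 4.4 (Arbitrary data).** *Let $Q_{ij}=G_{ij}/(N\sqrt{\alpha_i\alpha_j})$.*

*(i) If $\nu_2(Q)<1$ and $u\ne0$ is a fixed point of P²D-VI, then $\pm(u,X^\top u/N)$ are exactly the global minimizers of $f$.*

*(ii) If $\nu_1(Q)<1$, there is no nonzero fixed point.*

*For PD-VI these conditions read $\beta>\nu_2(\Gamma)$ and $\beta>\nu_1(\Gamma)$. The conclusion of (i) can fail at $\beta=\nu_2(\Gamma)$.*

Thus one eigenvalue computation yields step sizes for which convergence to a nonzero limit certifies global optimality, whatever the batch size and sampling order. Remark B.1 covers the patches and Potts prior of Lyu et al. The next theorem shows that the optimum remains a fixed point at such step sizes.

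**Theorem 4.5 (Step size window).** *Under Assumption 4.1, the following hold w.h.p.*

*(i) There are $c,C>0$, depending only on $\varepsilon$, such that whenever*

$$C\,\frac{n+\sqrt{nd}}{s+d}\le\beta-1\le c\,\frac{ns}{s+d},\tag{3}$$

*PD-VI has exactly two fixed points $\pm u^*$. They are the global minimizers, and $\operatorname{sign}u^*=z$.*

*(ii) Add Assumption 4.2 and fix $\varepsilon'>0$. If $\beta\le1-\varepsilon'$, then all but $o(2^n)$ sign vectors are the signs of a fixed point that is a strict local minimizer of $f$. If $\beta\ge1+\varepsilon'$, there is no fixed point.*

The window (3) is nonempty for large $n$, since $ns/(n+\sqrt{nd})\ge r/2$. We next show that the algorithm finds these fixed points.

**Theorem 4.6 (Global convergence).** *Let Assumptions 4.1 and 4.2 hold, with $d\le n^2$. Run PD-VI with one uniformly drawn sample per iteration. Suppose $\kappa=(\beta-1)d$ satisfies $\sqrt{nd}\ll\kappa\ll ns$, and let $\delta=\kappa/(ns)$. Then, w.h.p. over the data, the following hold.*

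*(i) From every initialization, the iterates converge almost surely to a global minimizer. With probability $1-o(1)$, all labels are correct, up to a common sign, from iteration $e^{C\delta n}\log(2+\|\lambda_0^0\|+\max_i\|\mu_i^0\|)$ onward.*

*(ii) Let $u^0\in\{\pm1\}^n$ satisfy $|\langle u^0,z\rangle|\ge4\delta n$. Start from $\lambda_0=X^\top u^0/N$ and $\mu_i=u_i^0x_i-a\lambda_0$. Then the iteration bound improves to $5n\log n$.*

The choice $\beta=1+\sqrt{n/d}\,\log\log n$ is admissible, needs no knowledge of $\theta$, and gives $\delta\le\log\log n/\sqrt{\log n}$. The initialization may depend on the data, so it can be any of the spurious local minimizers.

The proof shows that PD-VI compares each sample's leave-one-out evidence with a moving average of that sample's own past labels. Labels with weak evidence therefore keep flipping. The main difficulty is to create correlation with $z$ without disturbing the stored duals, whose errors are magnified by the dimension. We do this by a change of measure that only exchanges samples last visited at nearly the same time.

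Finally, consider the $K$-component ELBO of Lyu et al., with unit noise and prior $\mathcal N(0,I/\tau)$. It has responsibilities $\phi_i$, means $m_k$ and log-variances $\rho_{kj}$:

$$f_i=\sum_k\phi_{ik}\Big(\log\phi_{ik}+\tfrac12\|x_i-m_k\|^2+\tfrac12\sum_je^{\rho_{kj}}\Big)+\frac1{2n}\sum_{k,j}\big(\tau m_{kj}^2+\tau e^{\rho_{kj}}-\rho_{kj}\big).$$

**Theorem 4.7 (Many components).** *Under Assumption 4.3, fix step sizes $\eta_1\ge17K^2(d+5)B^2$ for the means and $\eta_2>0$ for the log-variances. For large $\Delta$, P²D-VI has a fixed point. At every fixed point, up to relabeling, each sample gives responsibility $1-o(1)$ to its own group.*

The proofs are in Appendices A and B.

## 5. Conclusion and Discussion

The constant step size of PD-VI determines which optima it can reach. In a suitable window only the global ones remain, down to the statistical limit.

Our bound from an arbitrary start is subexponential, and we have not proved a polynomial one. The convergence theorem covers single-sample batches in the symmetric model, while the other theorems concern fixed points. All results require exact solution of (2), since an inner solver that stops at a local minimizer may retain spurious fixed points.

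## A. Proofs for Section 3 (Methods)

**Proof of Lemma 3.1.** Optimality in $\lambda$ forces $\mu_i=u_ix_i-a\lambda$, and then $\bar\mu=0$ means $\lambda=X^\top u/N$. With this dual, the objective of (2) at $(v,\lambda+h)$ equals, up to a constant,

$$\psi(v)-v\langle x_i,\lambda\rangle-(v-u_i)\langle x_i,h\rangle+\tfrac12h^\top(aI+D)h .$$

Minimizing over $h$ leaves $\psi(v)-v\langle x_i,\lambda\rangle-\frac{\alpha_i}2(v-u_i)^2$. Apply Lemma A.1 with $t=\langle x_i,\lambda\rangle-\alpha_iu_i$. ∎

**Lemma A.1.** *For $u\in(-1,1)$ and $v\in[-1,1]$,*

$$\psi(v)\ge\psi(u)+\tfrac12\omega(u)(v^2-u^2),\tag{4}$$

*with equality exactly when $v^2=u^2$. Moreover, $u$ minimizes $\psi(v)-tv-\frac\alpha2v^2$ if and only if $t=(\omega(u)-\alpha)u$ and $\omega(u)\ge\alpha$.*

*Proof.* The series $\psi(v)=-\log2+\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}$ is strictly convex in $v^2$, and (4) is its tangent inequality. This is the device of Jaakkola & Jordan (2000).

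Minimizers are interior because $\psi'=\operatorname{artanh}$, so they satisfy $t=(\omega(u)-\alpha)u$. Given this equation, (4) bounds the change in the objective from $u$ to $v$ below by $\frac12(\omega(u)-\alpha)(v-u)^2$, with equality at $v=-u$. This proves sufficiency, and necessity for $u\ne0$. For $u=0$, necessity is the second-order condition. ∎

## B. Proofs for Section 4 (Analysis)

### B.1 Arbitrary Data

**Proof of Theorem 4.4.** Minimizing $nf$ over $\lambda$ gives

$$J(v)=\sum_i\psi(v_i)-\frac{v^\top Gv}{2N}.$$

Let $u\neq0$ be a fixed point and put $Z=\operatorname{diag}(\omega(u_i))-G/N$. Equation (1) says $Zu=0$, and Lemma 3.1 gives $Z\succeq\operatorname{diag}(\alpha_i)-G/N$. The last matrix is congruent to $I-Q$.

If $\nu_1(Q)<1$, then $Z\succ0$, contradicting $Zu=0$.

If $\nu_2(Q)<1$, then $Z$ has at least $n-1$ positive eigenvalues. Hence $Z\succeq0$ and its kernel is spanned by $u$. Summing (4) gives

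$$J(v)-J(u)\ge\tfrac12v^\top Zv\ge0 .$$

Equality requires $v\parallel u$ and $v_i^2=u_i^2$ for all $i$, so $v=\pm u$.

For tightness, take two samples of equal norm and cosine $c\in(0,1)$, with $(1-c)\|x_1\|^2>N$. Choose $t>0$ with $\omega(t)=(1-c)\|x_1\|^2/N$. By Lemma 3.1, $(t,-t)$ is fixed at $\beta=1-c=\nu_2(\Gamma)$, but $J(t,t)<J(t,-t)$. ∎

**Remark B.1.** Suppose each summand is an average over a patch of $b$ samples, and a within-patch Potts prior adds $-\frac12u^\top Pu$ to $nf$, with $P$ symmetric and zero on the diagonal. Varying only $u_i$ and $\lambda$ in (2) gives $\omega(u_i)\ge\alpha_i/b$ at a fixed point. The same proof then gives (i) and (ii) with $Q_{ij}=b(G/N+P)_{ij}/\sqrt{\alpha_i\alpha_j}$.

### B.2 The Step Size Window

Replacing $(x_i,u_i)$ by $(z_ix_i,z_iu_i)$, we assume $z=\mathbf 1$ here and in B.3. Put $\Lambda=ns$ and $R=n+\sqrt{nd}$. Then

$$R\le2\Lambda/r,\qquad \Lambda/N\ge r^2/2,\qquad s\ge r^2 .$$

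**Proof of Theorem 4.5.** *Step 1: the Gram matrix.* Let $g=X\theta/\sqrt s$, which has independent $\mathcal N(\sqrt s,1)$ entries. Then $G-gg^\top$ is the Gram matrix of $n$ standard Gaussian vectors in dimension $d-1$. The Wishart norm bound (Vershynin, 2018, Theorem 4.6.1) gives, w.h.p.,

$$G=gg^\top+dI+W,\qquad\|W\|\le CR .$$

Also w.h.p. $\max_i|g_i-\sqrt s|\le\sqrt{2\log n}$, so $c\sqrt s\le g_i\le2\sqrt s$. Together with chi-square tails and $s\ge2\log n$, this yields

$$c(s+d)\le G_{ii}\le C(s+d),\qquad\|H_{i\cdot}\|\le4s\sqrt n+CR=o(\Lambda).\tag{5}$$

*Step 2: margins.* Let $q_i=(H\mathbf 1)_i/\Lambda=\langle x_i,S_i\rangle/\Lambda$, where $S_i=\sum_{j\ne i}x_j$. Outside an event of probability $o(1/n)$, Gaussian and chi-square tails give

$$\langle\theta,S_i\rangle\ge(1-o(1))\Lambda,\qquad\|S_i\|^2\le(1+o(1))(n^2s+nd)=(1+o(1))\Lambda^2/r^2 .$$

Given such an $S_i$, the variable $q_i$ is Gaussian and $\mathbb E[e^{-r^2q_i}\mid S_i]\le e^{-(1/2-o(1))r^2}$. Since $n\le e^{r^2/(2+\varepsilon)}$, Markov's inequality gives, w.h.p.,

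$$\sum_ie^{-r^2q_i}\le e^{-cr^2}.$$

In particular $\min_iq_i\ge c$.

*Step 3: existence.* Let $u\in[0,1]^n$ with $\|u-\mathbf 1\|\le1$. By (5), $(Gu)_i\ge(Hu)_i\ge\Lambda q_i/2$. Since $1-\tanh t\le2e^{-2t}$,

$$\|\tanh(Gu/N)-\mathbf 1\|^2\le4\sum_ie^{-r^2q_i}=o(1).$$

Brouwer's theorem gives a solution $u^*$ of (1) with

$$\|u^*-\mathbf 1\|=o(1),\qquad(Hu^*)_i\ge c\Lambda.\tag{6}$$

Hence $N\omega(u_i^*)=G_{ii}+(Hu^*)_i/u_i^*\ge G_{ii}+c\Lambda$. By (5) and the upper bound in (3), with a small enough constant, this is at least $\beta G_{ii}$. So $\pm u^*$ are fixed points.

*Step 4: uniqueness.* We have

$$\beta\operatorname{diag}(G)-G\succeq\big((\beta-1)\min_iG_{ii}-2\|W\|\big)I-gg^\top .$$

The scalar in parentheses is positive by the lower bound in (3), with a large enough constant. Therefore $\beta>\nu_2(\Gamma)$. The same bound gives $\beta G_{ii}>d+2n\ge N$, so zero is not fixed. Theorem 4.4 now proves (i).

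*Step 5: high dimension.* Assumption 4.2 gives $\Lambda=o(d)$ and $\log n\ll s\ll d/n$. Hence $d/N\gg\log n$ and $\sqrt{nd\log n}=o(d)$. Since $\|gg^\top-s\mathbf 1\mathbf 1^\top\|=O(n\sqrt s)$ w.h.p.,

$$\|G-dI-s\mathbf 1\mathbf 1^\top\|=O(\sqrt{nd}),\qquad\|G-dI\|=o(d).\tag{7}$$

Thus $\nu_1(\Gamma)=1+o(1)$. If $\beta\ge1+\varepsilon'$, Theorem 4.4(ii) excludes nonzero fixed points, and $\alpha_i\to\infty$ excludes zero.

By (5) and Hoeffding's inequality, all but $o(2^n)$ vectors $v\in\{\pm1\}^n$ satisfy

$$\|Hv\|_\infty\le2\sqrt{\log n}\max_i\|H_{i\cdot}\|=o(d).$$

Fix such a $v$. For $u\in[-1,1]^n$ with $\|u-v\|\le\frac12$, we have $\|Hu\|_\infty=o(d)$ and $v_i(Gu)_i\ge d/3$. Brouwer's theorem gives a solution of (1) with $\|u-v\|=o(1)$. It satisfies $N\omega(u_i)=(1+o(1))G_{ii}$, so it is fixed when $\beta\le1-\varepsilon'$. It is a strict local minimizer because

$$\nabla^2J(u)=\operatorname{diag}\Big(\frac1{1-u_i^2}\Big)-\frac GN\succeq\Big(\tfrac14e^{2d/(3N)}-\frac{2d}N\Big)I\succ0.\qquad∎$$

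### B.3 Global Convergence

Fix data satisfying the estimates of B.2. Put $p=\beta/n$ and $\chi=d^2/(n\kappa^2)$. The hypotheses place $\beta$ in the window (3) and give

$$\beta\to1,\qquad\delta\to0,\qquad\chi\to0,\qquad\chi n\ge1,\qquad\delta n\ge\sqrt n .$$

By (7), $\|G\|\le2d$, and both $\|H-s\mathbf 1\mathbf 1^\top\|$ and $(\beta-1)\|G-dI\|$ are $o(\kappa)$.

A superscript $+$ denotes the next iterate, and one-step expectations are conditional on the past. The algorithm never reads the initial $u$, so we take it in $\{\pm1\}^n$. Start $y$ at this vector and let $y^+=(1-p)y+pu$. Define

$$\gamma=N(\lambda_0-\eta\bar\mu),\quad\gamma_j=n(u_jx_j-\mu_j),\quad w=\beta u-(\beta-1)y,\quad e=\gamma-X^\top w,$$

$$M=\bar u,\qquad F=\frac{\beta M}\delta,\qquad U(v)=\frac d{\kappa^2}\Big(\|e\|^2+\frac8{n^2}\sum_j\|\gamma_j-X^\top v\|^2\Big).$$

We write $U=U(0)$ and $\bar\gamma=\frac1n\sum_j\gamma_j$. All estimates below are uniform over the starting states considered.

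**Proof of Theorem 4.6.** In (ii), take the initial $u$ to be $u^0$. Then $e=0$ and every $\gamma_j=X^\top u^0$. So $U\le16\chi n$, and Lemma B.3 applies.

For (i), call a state *quiet* if $U\le\chi^{1/2}n$. By (9) below, $\mathbb EU^+\le(1-\frac1{4n})U$ at every other state. A quiet state is therefore reached in expected time $O\big(n\log(2+U/(\chi^{1/2}n))\big)$. The initial $U$ is bounded by a polynomial in $n$ and the norms of the initial variables.

From a quiet state, run $17n$ steps, wait for the next quiet state, and repeat. By (9) and Jensen's inequality, each round has expected length $O(n)$. By Lemma B.4, each round reaches the hypothesis of Lemma B.3 with conditional probability at least $e^{-C\delta n}$. Markov's inequality and Lemma B.3 give the iteration bound, with polynomial factors absorbed because $\delta n\ge\sqrt n$.

This also shows that, given any past, convergence to a global minimizer has probability at least $\frac12$. By Lévy's zero–one law it has probability one. ∎

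It remains to prove the three lemmas.

**Lemma B.2 (One step).** *If $i$ is drawn, then $u_i^+=\Psi_i(\ell_i)$, where*

$$\ell=\beta Hu-(\beta-1)Gy^++\epsilon,\qquad\|\epsilon\|^2\le4\kappa^2U(v)\ \text{ for all }v .$$

*The function $\Psi_i$ has the sign of any nonzero argument, satisfies $|\Psi_i|=1-o(1)$, and is $(2/d)$-Lipschitz on $(0,\infty)$. Moreover,*

$$\mathbb EU^+(v)\le\big(1-\tfrac1{2n}\big)U(v)+\tfrac{32\chi}n\,\mathbb E\|w^+-v\|^2,\tag{8}$$

$$\mathbb EU^+\le\big(1-\tfrac1{2n}\big)U+128\chi,\tag{9}$$

$$\|\ell/\kappa-(F\mathbf 1-y)\|^2\le8U+o(n).\tag{10}$$

*Proof.* Solving (2) for $\lambda$ gives $N\lambda_i=(1-p)\gamma+\beta(u_i^+x_i-\mu_i+\bar\mu)$. Substituting $\mu_j=u_jx_j-\gamma_j/n$,

$$\gamma^+=\gamma_i^+=N\lambda_i=(1-p)\gamma+pX^\top u+p(\gamma_i-\bar\gamma)+\beta(u_i^+-u_i)x_i .$$

Equivalently,

$$e^+=(1-p)e+p(\gamma_i-\bar\gamma).\tag{11}$$

After $\lambda$ is eliminated, $u_i^+$ minimizes $\psi(v)-\ell_iv/N-\alpha_iv^2/2$, where $\ell_i=\langle x_i,\gamma^+-\beta u_i^+x_i\rangle$ does not depend on $u_i^+$. This is the stated formula, with $\epsilon_i=\langle x_i,(1-p)e+p(\gamma_i-\bar\gamma)\rangle$. Since $\|G\|\le2d$,

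$$\|\epsilon\|^2\le4d\Big(\|e\|^2+p^2\sum_j\|\gamma_j-\bar\gamma\|^2\Big)\le4\kappa^2U(v).$$

Lemma A.1 gives the sign of $\Psi_i$ and $\omega(\Psi_i)\ge\alpha_i\to\infty$, so $|\Psi_i|=1-o(1)$. On the positive branch, the inverse of $\Psi_i$ has derivative

$$N\Big(\frac1{1-\Psi_i^2}-\alpha_i\Big)\ge N\big(e^{\alpha_i}/4-\alpha_i\big)\ge d/2 .$$

Let $\Theta=\frac1n\sum_j\|\gamma_j-X^\top v\|^2$. The last term of (11) has mean zero, so

$$\mathbb E\|e^+\|^2\le(1-p)^2\|e\|^2+p^2\Theta,$$

$$\mathbb E\Theta^+\le\big(1-\tfrac1n\big)\Theta+\tfrac2n\mathbb E\|e^+\|^2+\tfrac{4d}n\mathbb E\|w^+-v\|^2 .$$

Adding $8/n$ times the second inequality to the first proves (8). Then (9) follows from $\|w^+\|^2\le4n$.

Finally,

$$\ell-\kappa(F\mathbf 1-y)=\beta(H-s\mathbf 1\mathbf 1^\top)u-(\beta-1)(G-dI)y^+-\kappa(y^+-y)+\epsilon .$$

The first three terms have norm $o(\kappa\sqrt n)$, which proves (10). ∎

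We use three consequences repeatedly.

- **(A)** By (9) and the supermartingale maximal inequality, $U$ exceeds $x$ within $t$ steps with probability at most $(U_{\rm start}+128\chi t)/x$.
- **(B)** By (10), if $U=o(n)$ and $c>0$ is fixed, all but $o(n)$ of the samples with $|F-y_i|\ge c$ would receive the sign of $F-y_i$ if drawn.
- **(C)** The increments of $nM$ are at most $2$ in size. Suppose its drift is at least a constant $b>0$ on some interval. By Azuma's inequality, w.h.p. over $O(n)$ steps it never falls by $c\delta n$ within that interval. Also, w.h.p. it gains at least $(b-o(1))k$ in $k\ge\delta n$ consecutive steps spent there.

**Lemma B.3 (Amplification).** *Start from a state with $|M|\ge4\delta$ and $U\le\chi^{1/4}n$. With probability $1-o(1)$, the iterates converge to a global minimizer, and all labels are correct up to a common sign from step $5n\log n$ onward.*

*Proof.* By symmetry let $M\ge4\delta$. Fix an integer $T$.

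*Growth.* Stop the process if $M<2\delta$ or $U>\chi^{1/8}n$. Until then $F-y_i\ge1$ for all $i$, so (B) gives

$$\mathbb E[n(M^+-M)]\ge1-M-o(1).$$

By (A) and (C), w.h.p. the process does not stop within $Tn$ steps. Solving this recursion and the one for $\bar y$ shows that at time $Tn$ both $1-M$ and $1-\bar y$ have expectation at most $C(1+T)e^{-T}+o(1)$.

Define

$$\Phi=\|u-u^*\|^2+\tfrac14\|y-u^*\|^2+U(u^*).$$

We have $\|u-\mathbf 1\|^2\le2n(1-M)$, likewise for $y$, and $U(u^*)\le2U+32\chi n$. So on the unstopped event, $\Phi/n$ at time $Tn$ has expectation at most $C(1+T)e^{-T}+o(1)$.

*Contraction.* Let $\ell^*=\beta Hu^*-(\beta-1)Gu^*$. Then $u_i^*=\Psi_i(\ell_i^*)$, and (6) gives $\ell_i^*\ge3c_1\Lambda$ for a constant $c_1>0$. Write

$$\ell-\ell^*=\beta\Lambda(M-\bar u^*)\mathbf 1+\zeta,\qquad\zeta=\beta(H-s\mathbf 1\mathbf 1^\top)(u-u^*)-(\beta-1)G(y^+-u^*)+\epsilon .$$

Then $\|\zeta\|^2\le C\kappa^2\Phi$.

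Suppose $\Phi\le c_1^2n/4$, so that $\beta|M-\bar u^*|\le c_1$. If $|\zeta_i|\le c_1\Lambda$, then $\ell_i>0$ and the Lipschitz bound applies. Otherwise $|\Psi_i(\ell_i)-u_i^*|\le2\le2|\zeta_i|/(c_1\Lambda)$. Summing,

$$\sum_i(\Psi_i(\ell_i)-u_i^*)^2\le C\big(\Lambda^2/d^2+\delta^2\big)\Phi=o(\Phi).$$

Therefore $\mathbb E\|u^+-u^*\|^2\le(1-\frac1n)\|u-u^*\|^2+o(\Phi/n)$. Convexity gives $\|y^+-u^*\|^2\le(1-p)\|y-u^*\|^2+p\|u-u^*\|^2$. Combining these with (8),

$$\mathbb E\Phi^+\le\big(1-\tfrac1{4n}\big)\Phi .$$

Apply the maximal inequality to $\Phi_t(1-\frac1{4n})^{-(t-Tn)}$, stopped when it exceeds $c_1^2n/4$. With probability at least $1-C(1+T)e^{-T}-o(1)$,

$$\Phi_t\le\tfrac14c_1^2n\,e^{-(t-Tn)/(4n)}\qquad\text{for all }t\ge Tn .$$

On this event all variables converge to the fixed point $u^*$, and $\|u-\mathbf 1\|<1$ for $t\ge5n\log n$. Since $T$ is arbitrary, the lemma follows. ∎

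**Lemma B.4 (Escape).** *From a quiet state, with probability at least $e^{-C\delta n}$, the process reaches a state with $|M|\ge4\delta$ and $U\le\chi^{1/4}n$ within $17n$ steps.*

*Proof.* By (A), w.h.p. $U\le\chi^{1/3}n$ for $17n$ steps. Steps 1–3 concern times before this bound fails or $|M|$ reaches $4\delta$.

Of any set of samples determined by the past, a fraction $(1-1/n)^k$ is missed by the next $k\le17n$ draws, up to $o(n)$ samples. This count and the counts in Step 2 obey the bounded-differences or Azuma inequality with deviation $n^{2/3}$. They therefore hold w.h.p. at all times simultaneously.

*Step 1: old labels.* Since $M=o(1)$, each sign is carried by $(\frac12+o(1))n$ samples at every time. Fix $A>0$, a time $t\ge An$ and a sign $\varsigma$. Then $(e^{-A}/2+o(1))n$ samples have sign $\varsigma$ and have not been drawn for $An$ steps. They satisfy

$$\varsigma y_i\ge1-2e^{-A}-o(1).$$

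*Step 2: escape once $|F|$ is close to one.* Take $A=1$ and $\varsigma$ with $\varsigma M\le0$. The samples of Step 1 have $\varsigma(F-y_i)\le-\frac14$. By (B), each step after time $n$ flips one of them with conditional probability at least $\frac16$.

Fix $t\ge2n$. The window $[t-n,t-0.95n]$ contains at least $n/121$ such flips, all of distinct samples. At most $n/700$ samples are drawn twice in this window. So at least $n/400$ of the flipped samples are not drawn again before $t$. Each has $|y_i|\le0.6$ at time $t$, because

$$1-(1+x)e^{-A'}\in[0.22,0.55]\qquad\text{for }x\in[\tfrac14,1],\ A'\in[0.95,1].$$

Let $c_0=10^{-4}$. For $t\ge10n$ we have $|\bar y|\le e^{-10}+4\delta\le c_0$. If $P$ is the fraction of samples with $y_i\ge1-3c_0$, averaging $1+y_i$ gives

$$1+c_0\ge(2-3c_0)P+0.4/400 ,$$

so $P\le\frac12-c_0$. By (B), $nM$ then has drift at least $c_0$ whenever $F\ge1-2c_0$. The same holds with signs reversed.

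By (C), if $|F|\ge1-c_0$ at some time in $[10n,16n]$, then w.h.p. $|M|$ reaches $4\delta$ within $O(\delta n)$ further steps. We therefore also stop at such a time, and consider the remaining case.

*Step 3: partners of nearly equal age.* Now $|F|<1-c_0$. Step 1 with $A=11$ and (B) show that each step in $(11n,16n]$ assigns each sign with conditional probability at least $e^{-11}/3$.

Split this period into blocks of $L$ steps. Call a block *mixed* if, for each sign, some sample receives that sign in the block and is not drawn again up to time $16n$. For large $L$, with probability close to one, a block assigns each sign to at least $\sqrt L$ distinct samples, unless the process stops. The later draws miss each of these samples with probability at least $e^{-5}-o(1)$, asymptotically independently.

We can thus fix a constant $L$ such that, for each block, the probability that the process does not stop and the block is unmixed is at most $10^{-3}$. By Markov's inequality, with probability at least $\frac12$, either the process stops or unmixed blocks cover at most $n/100$ steps.

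In the latter case, consider time $16n$ and assume by symmetry that $M\ge0$. If sample $i$ was last drawn in a mixed block, let $\pi(i)$ be a negative sample last drawn in the same block. Otherwise let $\pi(i)=i$. The map $\pi$ has these properties.

- Each sample has at most $L$ preimages.
- For at least $0.98n$ indices, $\pi(i)$ is negative, since $e^{-5}<0.007$.
- For at least $0.35n$ indices, $\pi(i)$ is negative and has not been drawn for $n$ steps, since $e^{-1}-e^{-5}>0.361$. For these, $y_{\pi(i)}\le-\frac14$.
- We have $\frac d{\kappa^2}\|\gamma_{\pi(i)}-\gamma_i\|^2\le C\chi^{1/3}n$. Indeed, if $\pi(i)\neq i$, the two vectors are values of $\gamma=X^\top w+e$ at most $L$ steps apart, and $\|w^+-w\|\le3$.

*Step 4: change of measure.* For the next $k=\lceil10\delta n\rceil$ steps, modify the sampling. Draw $i$ uniformly and update $\pi(i)$, unless $i$ or $\pi(i)$ has been updated since time $16n$, in which case update $i$. The exception affects at most $(L+1)k=o(n)$ indices.

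Compare (11) with its value under uniform sampling. With $\Theta=\frac1n\sum_j\|\gamma_j\|^2$, Young's inequality gives

$$\mathbb E\|e^+\|^2\le(1+p)\big(\|e\|^2+p^2\Theta\big)+Cp\,\frac{\kappa^2}{d}\chi^{1/3}n .$$

Also $\Theta^+\le\Theta+\|\gamma^+\|^2/n$. Hence $\mathbb EU^+\le(1+C/n)U+C\chi^{1/3}$, and by the maximal inequality $U\le\chi^{1/4}n$ throughout these steps w.h.p.

While $F\ge-\frac18$, (B) and the properties of $\pi$ show that $nM$ has drift at least

$$2(0.35)-2(0.02)-o(1)\ge0.6 .$$

By (C), $M$ reaches $4\delta$ within $k$ steps w.h.p. under the modified sampling.

At each step, the modified rule updates any given sample with probability at most $(L+1)/n$. Its path law therefore has density at most $(L+1)^k$ with respect to uniform sampling. Under uniform sampling, the overall success probability is at least

$$\big(\tfrac12-o(1)\big)(L+1)^{-k}\ge e^{-C\delta n}.\qquad∎$$

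### B.4 Many Components

**Proof of Theorem 4.7.** Every fixed point is stationary, with $\mu_i=-\nabla_\lambda f_i$ for $\lambda=(m,\rho)$. Writing $E_{ik}=\|x_i-m_k\|^2$, stationarity means

$$e^{\rho_{kj}}=\sigma_k^2:=\frac1{\tau+\sum_i\phi_{ik}},\qquad m_k=\sigma_k^2\sum_i\phi_{ik}x_i,\qquad\phi_{ik}\propto e^{-(E_{ik}+d\sigma_k^2)/2}.\tag{12}$$

Put $b=1/\eta_1+\tau/n$. In the subproblem of sample $i$, replace $\phi_i$ by $\phi'=\phi_i+h$ and reoptimize the global variables. The problem in $m$ is quadratic, and solving it changes the objective by

$$T(\phi')=\mathrm{KL}(\phi'\|\phi_i)-\sum_k\frac{h_k^2E_{ik}}{2(\phi_k'+b)} .$$

The problem in $\rho$ is $(1/\eta_2)$-strongly convex, with gradient entries $h_k\sigma_k^2/2$. Solving it lowers the objective further by at most $\frac{\eta_2d}8\sum_kh_k^2\sigma_k^4$. So $T\ge0$ is necessary for a fixed point, and $T\ge\frac{\eta_2d}8\sum_kh_k^2\sigma_k^4$ for all $i$ and $\phi'$ is sufficient.

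*No spurious fixed points.* By (12), $E_{ik}\le4B^2\Delta^2$ and $\sigma_k^2\le B^2\Delta^2$. Choose $k$ with $\phi_{ik}\ge1/K$, and let $\phi'$ be the point mass at some $l\ne k$. Then $T\ge0$ gives

$$\frac{E_{ik}}{2K^2b}\le-\log\phi_{il}\le\log K+\tfrac12(d+4)B^2\Delta^2 .$$

For large $\Delta$ this implies $E_{ik}\le\Delta^2/16$.

No mean is within $\Delta/4$ of two groups. As there are $K$ means and $K$ groups, each group is served by exactly one mean, and that component has $\sigma_k^2\le K$. Every other mean has $E_{il}\ge9\Delta^2/16$. By (12), $\phi_{il}\le e^{-\Delta^2/4+dK/2}=o(1)$.

*Existence.* Let $k(i)$ be the group of $i$. Consider responsibilities with $\phi_{il}\le e^{-\Delta^2/4}$ for all $l\ne k(i)$. For these, the first two equations of (12) give

$$\sigma_k^2\le2,\qquad E_{ik(i)}=o(\Delta^2),\qquad E_{il}\ge(1-o(1))\Delta^2 .$$

The third then gives $-\log\phi_{il}=(\frac12+o(1))E_{il}$. So (12) maps this compact convex set into itself, and Brouwer's theorem yields a stationary point in it.

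Write $\mathrm{KL}(\phi'\|\phi_i)=\sum_lV_l(\phi_l')$, where

$$V_l(x)=x\log\frac x{\phi_{il}}-x+\phi_{il}=(x-\phi_{il})^2\int_0^1\frac{(1-t)\,dt}{\phi_{il}+t(x-\phi_{il})}\ge0 .$$

Let $l\ne k(i)$. For $x\ge b/2$ we have $V_l(x)\ge-x\log\phi_{il}-1\ge(\frac12-o(1))xE_{il}$. The integral decreases in $x$, so for all $x\in[0,1]$,

$$V_l(x)\ge(1-o(1))\frac{(x-\phi_{il})^2E_{il}}{2\max(x,b/2)} .$$

Since $\max(x,b/2)\le x+b/2$ and $b\to1/\eta_1>0$, each $l\ne k(i)$ contributes at least $c\Delta^2h_l^2$ to $T$. Because $\sum_kh_k=0$, the negative term for $k(i)$ and the variance terms total $o(\Delta^2)\sum_{l\ne k(i)}h_l^2$. The sufficient condition therefore holds for large $\Delta$. ∎
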